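\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\dk}{{\bf d}_1}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\en}{{\mathfrak e}}
\newcommand{\dive}{{\rm div}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{How much noise does a major player need\\ for the mean field limit to hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Nash system for $N$ minor players with unit diffusion and a major player with a small diffusion coefficient $\nu$. Assume that the Hamiltonians and their gradients in the momentum are Lipschitz, and that the system of master equations has a classical solution with derivative bounds independent of $\nu$. We prove that the two systems then differ locally by at most $\exp(C\nu^{-1/3})/N$, once $N\geq \exp(C\nu^{-1/3})$. The exponent $1/3$ is optimal in this class. We construct a smooth one-dimensional game, whose master solution is explicit and independent of $\nu$, with the following property: for small $\nu$ and every $8\le N\leq \exp(c\nu^{-1/3})$, the equilibrium cost of the major player is below its mean field value by a fixed amount, on a set of initial positions of fixed measure. The critical size of the noise is therefore $\nu\sim(\log N)^{-3}$.
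\end{abstract}

\section*{Introduction}

This paper is about the number of small players that a game with a major player must have before it resembles its mean field limit. We show that this number can be very large when the major player is almost deterministic, even if the limit problem is explicit and smooth, and we find the order of its logarithm in the worst case.

Mean field games with a major player go back to Huang \cite{H10}. Their Nash equilibria were formulated by Carmona and Zhu \cite{CZ} and Carmona and Wang \cite{CW}, and the associated system of master equations is due to Lasry and Lions \cite{LL}. Cardaliaguet, Cirant and Porretta \cite{CCP} proved, by the method of \cite{CDLL}, that a classical solution of this system approximates the game with $N$ minor players up to an error $O(1/N)$. The master system can be solved in short time \cite{LL,CCP2,MZZ}. Delarue and Mou \cite{DM} and Meynard \cite{Me} solve it on arbitrary horizons, under monotonicity conditions and provided that the noise of the major player is large. For the linear quadratic case we refer to \cite{MH,H20}.

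The noise of the major player also enters the convergence proof of \cite{CCP}, where it absorbs an interaction which is not of order $1/N$. We ask how much of it is needed. Let us give the major player a diffusion coefficient $\nu\in(0,1]$ and leave the minor players unchanged. For $\bx=(x_0,\dots,x_N)\in\R^{d_0}\times(\R^d)^N$ and $i\geq1$, put
\begin{gather*}
m^N_\bx=\frac1N\sum_{j\geq1}\delta_{x_j},\qquad m^{N,i}_\bx=\frac1{N-1}\sum_{j\neq0,i}\delta_{x_j},\\
H_0(\bx,p)=H^0(x_0,p,m^N_\bx),\qquad H_i(\bx,p)=H(x_i,x_0,p,m^{N,i}_\bx).
\end{gather*}
Writing $D_j$ and $\Delta_j$ for derivatives in $x_j$, the Nash system is
\begin{equation}\label{nash}
\left\{\begin{aligned}
&-\partial_tu^{N,i}-\nu\Delta_0u^{N,i}-\sum_{j\geq1}\Delta_ju^{N,i}+H_i(\bx,D_iu^{N,i})\\
&\qquad\qquad+\sum_{0\leq j\leq N,\ j\neq i}D_ju^{N,i}\cdot D_pH_j(\bx,D_ju^{N,j})=0,\qquad i=0,\dots,N,\\
&u^{N,0}(T,\bx)=G^0(x_0,m^N_\bx),\qquad u^{N,i}(T,\bx)=G(x_i,x_0,m^{N,i}_\bx)\quad(i\geq1).
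\end{aligned}\right.
\end{equation}
The system of master equations, for $U^0(t,x_0,m)$ and $U(t,x,x_0,m)$, is
\begin{equation}\label{master}
\left\{\begin{aligned}
&-\partial_tU^0-\nu\Delta_{x_0}U^0+H^0(x_0,D_{x_0}U^0,m)+{\mathcal M}U^0=0,\\
&-\partial_tU-\nu\Delta_{x_0}U-\Delta_xU+H(x,x_0,D_xU,m)+D_{x_0}U\cdot b^0(m)+{\mathcal M}U=0,\\
&U^0(T,\cdot)=G^0,\qquad U(T,\cdot)=G.
\end{aligned}\right.
\end{equation}
Here, with the dependence on $(t,x_0)$ left implicit,
\begin{gather*}
b^0(m)=D_pH^0(x_0,D_{x_0}U^0(t,x_0,m),m),\qquad b(\xi,m)=D_pH(\xi,x_0,D_xU(t,\xi,x_0,m),m),\\
{\mathcal M}F(m)=\int_{\R^d}\big(D_mF(m,\xi)\cdot b(\xi,m)-\dive_\xi D_mF(m,\xi)\big)\,m(d\xi).
\end{gather*}

Suppose that the Hamiltonians satisfy the Lipschitz conditions of \cite{CCP} and that \eqref{master} has a solution whose derivatives are controlled uniformly in $\nu$ (see Section \ref{sec.not}). As in \cite{CCP}, the existence of this solution is an assumption. If one follows the dependence on $\nu$ in the proof of \cite{CCP}, one finds an error $\exp(C/\nu)/N$. Theorem \ref{thm.upper} improves it to
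$$
\exp(C\nu^{-1/3})/N,
$$
locally in $\bx$ and for $N\geq\exp(C\nu^{-1/3})$. Theorem \ref{thm.lower} shows that the exponent $1/3$ cannot be lowered, and that for smaller $N$ the approximation itself can fail. It concerns a game which satisfies our assumptions uniformly in $\nu$, and whose mean field equilibrium feedbacks are identically zero. For small $\nu$ and all $8\leq N\leq\exp(c\nu^{-1/3})$, the value $u^{N,0}$ is lower than $U^0$ by a fixed amount on a set of initial positions of fixed measure. So in this game, along a sequence $\nu=\nu_N$,
$$
\text{the mean field limit holds if }\ \nu_N(\log N)^3\to\infty,\qquad\text{and fails if }\ \nu_N(\log N)^3\to0.
$$
The Hamiltonian $H^0$ of the example contains a smooth term proportional to $\nu$. Remark \ref{rem.fixed} gives the same failure for data which do not depend on $\nu$, at the price of one more state variable, in which they grow linearly.

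The closest result we know on such joint limits is by Cirant, Jackson and Redaelli \cite{CJR}. For displacement monotone games without a major player, they prove that closed loop equilibria converge when the idiosyncratic noise vanishes more slowly than $N^{-1/2}$. In our example the minor players keep all their noise and their data do not depend on $m$. Nevertheless convergence fails for $\nu_N=N^{-a}$, whatever $a>0$.

The exponent comes from a feedback loop. A change in the strategy of the major player changes the values of the minor players, hence their strategies, hence the value of the major player. One derivative in $x_0$ is lost over two integrations in time. Formally, a perturbation of frequency $k$ in $x_0$ thus grows at a rate of order $|k|^{1/2}-\nu|k|^2$, whose maximum is of order $\nu^{-1/3}$. That noiseless Nash systems may be ill posed was observed by Bressan and Shen \cite{BS}, and the rate $|k|^{1/2}$ is familiar from the Prandtl equation \cite{GD}.

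For the upper bound we compare \eqref{nash} with projections of $(U^0,U)$, as in \cite{CDLL,CCP}. The new ingredient is a corrector $W$ which carries the error made by the major player. It is the same for all minor players, so on average each of them has little influence on it. This last principle is known from the work of Fudenberg, Levine and Pesendorfer \cite{FLP} and Al-Najjar and Smorodinsky \cite{AS} on negligible players.

For the lower bound, linear instability is not enough, since it only produces oscillations whose amplitude vanishes with $\nu$. We prove instead a growth inequality for the full nonlinear system, valid at all scales and uniformly in $\nu$. It shows that a small solution must be much smaller still, and we iterate this down to the scale of the noise. The idea of playing an exponentially weighted integral against a finite speed of propagation is borrowed from blow-up proofs for hyperbolic equations \cite{Si,YZ}.

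\section{Notation and assumptions}\label{sec.not}

We write $\jb{x}=(1+|x|^2)^{1/2}$, $M_k(m)=(\int|x|^km(dx))^{1/k}$, and $\dk$ for the Wasserstein distance of order one. Derivatives on ${\mathcal P}_2(\R^d)$ are those of \cite{CDLL}. Thus $D_mF(m,\xi)=D_\xi\frac{\delta F}{\delta m}(m,\xi)$, where we allow $\frac{\delta F}{\delta m}$ to grow linearly in $\xi$. If $D_mF$ is bounded, then $F$ is Lipschitz for $\dk$. By the second order derivatives of a function of $(x,x_0,m)$ we mean $D^2_{(x,x_0)}$, $D_{(x,x_0)}D_m$, $D_\xi D_m$ and $D^2_{mm}$. We shall use the identities \cite[Proposition 6.1.1]{CDLL}
\begin{equation}\label{proj}
\begin{aligned}
D_j[F(m^N_\bx)]&=\tfrac1ND_mF(m^N_\bx,x_j),\\
\Delta_j[F(m^N_\bx)]&=\tfrac1N\dive_\xi D_mF(m^N_\bx,x_j)+\tfrac1{N^2}{\rm Tr}\,D^2_{mm}F(m^N_\bx,x_j,x_j).
\end{aligned}
\end{equation}
A classical solution is one which is $C^1$ in $t\in[0,T]$ and $C^2$ in the other variables. Our assumptions involve a constant $K\geq1$.

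\begin{itemize}
\item[\bf (H1)] The maps $H^0$, $H$, $D_pH^0$ and $D_pH$ are $K$-Lipschitz in all their variables, with the distance $\dk$ for the measure.
\item[\bf (H2)] The pair $(U^0,U)$ is a classical solution of \eqref{master}. The maps $D_mU^0$, $D_mU$ and the second order derivatives of $U^0$ and $U$ are bounded by $K$. The map $A:=D_{x_0}U$ satisfies $|A|\leq K\jb{x}$. Its time derivative and its first and second order derivatives in $(x,x_0,m)$ are continuous and bounded by $K$.
\end{itemize}

Condition (H1) is the one used in \cite{CCP}. We assume no monotonicity. The linear growth of $A$ allows the influence of the major player on a minor player to be proportional to the position of the latter.

\section{The mean field limit above the threshold}

\begin{Theorem}\label{thm.upper}
There is a constant $C$, depending only on $K$, $T$, $d$ and $d_0$, with the following property. Let $\nu\in(0,1]$, assume {\rm(H1)} and {\rm(H2)}, and let $(u^{N,i})$ be a classical solution of \eqref{nash} with polynomial growth. If $R\geq1$ and $N\geq R^4\exp(C\nu^{-1/3})$, then
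$$
\big|u^{N,0}(t,\bx)-U^0(t,x_0,m^N_\bx)\big|+\max_{1\leq i\leq N}\frac{\big|u^{N,i}(t,\bx)-U(t,x_i,x_0,m^{N,i}_\bx)\big|}{1+|x_i|^2}\leq\frac{R^2\exp(C\nu^{-1/3})}{N}
$$
for all $t\in[0,T]$ and all $\bx$ such that $M_4(m^N_\bx)\leq R$.
\end{Theorem}

\begin{proof}
Constants depend only on $K,T,d,d_0$, and we drop the superscript $N$ from $u^{N,i}$. Set
$$
\lambda=\nu^{-1/3},\qquad v^0=U^0(t,x_0,m^N_\bx),\qquad v^i=U(t,x_i,x_0,m^{N,i}_\bx),\qquad\omega=\Big(\frac1N\sum_{i\geq1}\jb{x_i}^4\Big)^{1/2}.
$$
Note that $\omega\geq1$ and $\max_{i\geq1}\jb{x_i}^2\leq\sqrt N\,\omega$. We need a weighted form of \cite[Lemma 3.2]{CCP}, which is proved at the end of the section.

\begin{Lemma}\label{lem.res}
The functions $(v^i)_{0\leq i\leq N}$ solve \eqref{nash} with right-hand sides $r^i$ in place of $0$, where
$$
|r^0|+\Big(\frac1N\sum_{i\geq1}|r^i|^2\Big)^{1/2}+\max_{i\geq1}\frac{|r^i|}{\jb{x_i}^2}\leq\frac{C\omega}N.
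$$
\end{Lemma}

\noindent{\it Step 1: the equations for the errors.} Let $w^i=u^i-v^i$ and, for $0\leq j\leq N$,
$$
\beta^j=D_pH_j(\bx,D_ju^j),\qquad\gamma^j=\beta^j-D_pH_j(\bx,D_jv^j).
$$
By (H1), $|\beta^j|\leq K$ and $|\gamma^j|\leq K\min\{2,|D_jw^j|\}$. Define
$$
\cL=-\partial_t-\nu\Delta_0-\sum_{j\geq1}\Delta_j+\sum_{j\geq0}\beta^j\cdot D_j,\qquad\Gamma(\phi,\phi')=\nu D_0\phi\cdot D_0\phi'+\sum_{j\geq1}D_j\phi\cdot D_j\phi'.
$$
We write $\Gamma(\phi)=\Gamma(\phi,\phi)$, and we sum over the components for vector valued maps. Then $\cL(\phi\cdot\phi')=\phi\cdot\cL\phi'+\phi'\cdot\cL\phi-2\Gamma(\phi,\phi')$. Subtracting the equations of $u^i$ and $v^i$ gives
\begin{equation}\label{eq.w}
\cL w^i=\cR^i-\sum_{0\leq j\leq N,\ j\neq i}\gamma^j\cdot D_jv^i-r^i,\qquad w^i(T,\cdot)=0,
\end{equation}
where $\cR^i=\beta^i\cdot D_iw^i-H_i(\bx,D_iu^i)+H_i(\bx,D_iv^i)$ satisfies
\begin{equation}\label{eq.R}
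|\cR^i|\leq\min\big\{2K|D_iw^i|,\ \tfrac K2|D_iw^i|^2\big\}.
\end{equation}
Put $\Theta=\big(\frac1N\sum_{j\geq1}|D_jw^j|^2\big)^{1/2}$. Since $|D_jv^i|\leq C/N$ for $j\neq0,i$, the terms with $j\neq0$ in the sum of \eqref{eq.w} contribute at most $C\Theta$. In particular
\begin{equation}\label{b1}
|\cL w^0-\cR^0|\leq C(\Theta+\omega/N).
\end{equation}

\noindent{\it Step 2: the corrector.} For $i\geq1$, the term $j=0$ in \eqref{eq.w} is $\gamma^0\cdot a^i$, with $a^i=A(t,x_i,x_0,m^{N,i}_\bx)$. Let $W$ be the bounded $\R^{d_0}$-valued solution of
\begin{equation}\label{eq.W}
\cL W=\gamma^0,\qquad W(T,\cdot)=0.
\end{equation}
It exists, and is classical for $t<T$, because the $\beta^j$ and $\gamma^0$ are bounded and locally H\"older continuous. The corrected errors $z^i=w^i+a^i\cdot W$ satisfy
$$
\cL z^i=\cR^i-\sum_{j\neq0,i}\gamma^j\cdot D_jv^i-r^i+W\cdot\cL a^i-2\Gamma(a^i,W).
$$
By (H2) and \eqref{proj} we have $|\cL a^i|+\Gamma(a^i)\leq C$. Hence
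\begin{equation}\label{b2}
\Big(\frac1N\sum_{i\geq1}|\cL z^i|^2\Big)^{1/2}\leq C\big(\Theta+|W|+\Gamma(W)^{1/2}+\omega/N\big).
\end{equation}
Next, $|D_iw^i|\leq|D_iz^i|+C|W|+C\jb{x_i}|D_iW|$. As $W$ does not depend on the index $i$, we have $\sum_{i\geq1}|D_iW|^2\leq\Gamma(W)$, and so
\begin{equation}\label{b3}
\Theta^2\leq C\Big(\frac1N\sum_{i\geq1}\Gamma(z^i)+|W|^2+\frac{\omega}{\sqrt N}\,\Gamma(W)\Big).
\end{equation}
To estimate an individual player, fix $k\geq1$ and let $\hat w=w^k/\jb{x_k}^2$. From \eqref{eq.w} and the product rule,
\begin{equation}\label{b4}
|\cL\hat w|\leq C\big(|\hat w|+\Gamma(\hat w)^{1/2}+\Theta+|D_0w^0|+\omega/N\big).
\end{equation}

\noindent{\it Step 3: a Lyapunov function.} Consider the vector
$$
Y=\big(\lambda^{1/2}w^0,\ (N^{-1/2}z^i)_{i\geq1},\ \lambda^{-1/2}W,\ \lambda^{-1/2}\hat w\big),
$$
and put $Z=|Y|^2$ and $\chi=1+\lambda\omega/\sqrt N$. Since $\lambda\nu=\lambda^{-2}$, and by \eqref{b3},
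$$
|D_0w^0|^2\leq\lambda^2\Gamma(Y),\qquad|W|^2\leq\lambda Z,\qquad\Gamma(W)\leq\lambda\Gamma(Y),\qquad\Theta^2\leq C\big(\chi\Gamma(Y)+\lambda Z\big).
$$
We insert these bounds in \eqref{b1}, \eqref{eq.W}, \eqref{b2} and \eqref{b4}, and find
$$
\big|\cL Y-(\lambda^{1/2}\cR^0,0,0,0)\big|\leq C\Big(\big(\lambda\chi\Gamma(Y)\big)^{1/2}+\lambda|Y|+\lambda^{1/2}\omega/N\Big).
$$
As $\cL Z=2Y\cdot\cL Y-2\Gamma(Y)$, Young's inequality yields
$$
\cL Z\leq-\Gamma(Y)+2\lambda|w^0||\cR^0|+C\lambda\chi Z+\omega^2/N^2.
$$
The linear bound in \eqref{eq.R} gives $2\lambda|w^0||\cR^0|\leq\Gamma(Y)+4K^2\lambda^3Z$. The quadratic one gives $2\lambda|w^0||\cR^0|\leq K\nu^{-1}|w^0|\,\Gamma(Y)$. So there is $C_1\geq1$ such that
\begin{align}
\cL Z&\leq C_1\lambda^3\omega Z+\omega^2/N^2&&\text{everywhere},\label{crude}\\
\cL Z&\leq C_1\lambda Z+\omega^2/N^2&&\text{where }|w^0|\leq\nu/K\text{ and }\lambda\omega\leq\sqrt N.\label{fine}
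\end{align}

\noindent{\it Step 4: a barrier.} We have $D_i\omega=2\jb{x_i}^2x_i/(N\omega)$ for $i\geq1$. It follows that $\cL\omega\geq-C_2\omega$ and $\Gamma(\omega)\leq4\omega/\sqrt N$. Let
$$
\kappa=C_2+2,\qquad\mu=2(C_1+1)\lambda^3,\qquad\tilde\omega=e^{\kappa(T-t)}\omega,\qquad\tilde R=2e^{\kappa T}R^2,\qquad\cO=\{\tilde\omega\leq\tilde R\}.
$$
The set $\cO$ contains all points with $M_4(m^N_\bx)\leq R$. Define
$$
E=e^{\mu(\tilde\omega-\tilde R)},\qquad\Phi=\frac{\tilde R^2}{N^2}\,e^{(C_1+1)\lambda(T-t)}(1+E).
$$
If the constant in the statement is large enough, the lower bound on $N$ ensures that
\begin{equation}\label{Nlarge}
4\mu e^{\kappa T}\leq\sqrt N,\qquad\lambda\tilde R\leq\sqrt N,\qquad2\Phi\leq(\nu/K)^2\ \text{ on }\cO.
\end{equation}
By the first of these conditions, $\cL E=\mu E\,(\cL\tilde\omega-\mu\Gamma(\tilde\omega))\geq\mu\omega E$. Outside $\cO$ we have $E\geq(\tilde\omega/\tilde R)^2\geq1$. Therefore $\Phi\geq\omega^2/N^2$ everywhere, and
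\begin{equation}\label{super}
\cL\Phi\geq V\Phi+\omega^2/N^2,\qquad\text{where}\quad V=C_1\lambda\ \text{ on }\cO,\quad V=C_1\lambda^3\omega\ \text{ outside }\cO.
\end{equation}

Suppose that $Z\leq\Phi$ at some time $t_1$; this is true for $t_1=T$. Let $\mu'=C_1\lambda^3\tilde R$, and consider the slab of times $t\geq0$ with $0\leq t_1-t\leq(\log2)/\mu'$. By \eqref{super}, $e^{\mu'(t_1-t)}\Phi$ is a supersolution of \eqref{crude}. By comparison, $Z\leq2\Phi$ in the slab. Since $|w^0|^2\leq Z$, \eqref{Nlarge} now shows that \eqref{fine} applies at the points of $\cO$ in the slab. Hence $\cL Z\leq VZ+\omega^2/N^2$ in the slab, and a second comparison gives $Z\leq\Phi$ there. After finitely many such steps, $Z\leq\Phi$ for all $t\in[0,T]$. On $\cO$ this implies
$$
|w^0|^2+|\hat w|^2\leq2\lambda\tilde R^2e^{(C_1+1)\lambda T}N^{-2},
$$
which is the desired estimate, $k$ being arbitrary.

It remains to justify the two comparisons, because the potentials are unbounded. We treat the second; the first is identical. Since $\Phi$ does not depend on $x_0$, for each $n$ there is $B$ such that $\Psi=e^{B(T-t)}\jb{x_0}^n\Phi$ satisfies $\cL\Psi>V\Psi$. Since $Z$ has polynomial growth, $Z/\Psi\to0$ as $|\bx|\to\infty$ if $n$ is large. If $(Z-\Phi)/\Psi$ had a positive supremum $\theta$ in the slab, it would be attained at some point with $t<t_1$. At that point
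$$
0\leq\cL(Z-\Phi-\theta\Psi)<V(Z-\Phi-\theta\Psi)=0,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.res}]
We use \eqref{proj}, and evaluate the two equations of \eqref{master} at $m^N_\bx$ and $m^{N,i}_\bx$ respectively. Displaying only the extra variables of the measure derivatives, we get
\begin{align*}
r^0&=-\frac1{N^2}\sum_{j\geq1}{\rm Tr}\,D^2_{mm}U^0(x_j,x_j)+\frac1N\sum_{j\geq1}D_mU^0(x_j)\cdot\big(b(x_j,m^{N,j}_\bx)-b(x_j,m^N_\bx)\big),\\
r^i&=-\frac1{(N-1)^2}\sum_{j\neq0,i}{\rm Tr}\,D^2_{mm}U(x_j,x_j)+\frac1{N-1}\sum_{j\neq0,i}D_mU(x_j)\cdot\big(b(x_j,m^{N,j}_\bx)-b(x_j,m^{N,i}_\bx)\big)\\
&\qquad+A(t,x_i,x_0,m^{N,i}_\bx)\cdot\big(b^0(m^N_\bx)-b^0(m^{N,i}_\bx)\big).
\end{align*}
By (H1) and (H2), $b$ and $b^0$ are Lipschitz in $m$. With $M_1=M_1(m^N_\bx)$ we have
$$
\dk(m^{N,i}_\bx,m^{N,j}_\bx)\leq\frac{|x_i-x_j|}{N-1},\qquad\dk(m^N_\bx,m^{N,i}_\bx)\leq\frac{|x_i|+2M_1}N.
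$$
So $|r^0|\leq C(1+M_1)/N$ and $|r^i|\leq C\jb{x_i}(\jb{x_i}+M_1)/N$. The lemma follows, since $M_1^2\leq\frac1N\sum_{i\geq1}\jb{x_i}^2\leq\omega$.
\end{proof}

\section{Failure of the limit below the threshold}

We now take $d=d_0=1$ and write $y$ for $x_0$. Fix a smooth even function $h$ such that
$$
h(p)=p^2/2\ \text{ for }|p|\leq1,\qquad0<h''\leq1,\qquad|h'|\leq2.
$$
Fix also a smooth function $g\geq0$, supported in $[0,1]$, with $|g''|\leq1$, and equal to a positive multiple of $e^{-1/\sqrt y}$ on $(0,1/2)$. These conditions imply
\begin{equation}\label{hg}
\begin{gathered}
|h'(p)|\leq|p|,\qquad(h')^2\leq2h,\qquad0\leq ph'(p)-h(p)\leq p^2/2,\qquad h(p)\geq|p|/2\ \text{ for }|p|\geq1,\\
(g')^2\leq2g,\qquad g(y)\leq\min\{1,y^2\}.
\end{gathered}
\end{equation}
With $\bar m=\int x\,m(dx)$ and $S(m)=\iint\cos(x-x')\,m(dx)m(dx')$, the data of the game are
\begin{equation}\label{game}
\begin{aligned}
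H(x,y,p,m)&=h(p-y),&G(x,y,m)&=xy,\\
H^0(y,p,m)&=h\big(p+g'(y)S(m)\big)+\big(2g(y)-\nu g''(y)\big)S(m),\quad&G^0(y,m)&=\bar m-g(y)S(m).
\end{aligned}
\end{equation}
One may think of $y$ as a price steered by the major player, and of $x$ as a short position which a minor player builds up at this price and buys back at time $T$. The terms containing $S$ serve to make the finite game differ from its limit by a source of size $1/N$.

The Hamiltonians are smooth and strictly convex in $p$. Since $\int\partial_\xi D_mS(m,\xi)\,m(d\xi)=-2S(m)$, the pair
$$
U^0(t,y,m)=\bar m-g(y)S(m),\qquad U(t,x,y,m)=xy
$$
solves \eqref{master} for every $\nu$, with $b^0=b=0$. Assumptions (H1) and (H2) hold with $K$ independent of $\nu\in(0,1]$, so Theorem \ref{thm.upper} applies.

\begin{Theorem}\label{thm.lower}
Let $T\in(0,1/2]$. For $\nu\in(0,1]$ and $N\geq8$, system \eqref{nash} with the data \eqref{game} has exactly one classical solution with polynomial growth. There are $c,R>0$, depending only on $T$ and $g$, such that the following holds. If
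$$
\nu\leq c\qquad\text{and}\qquad8\leq N\leq\exp(c\nu^{-1/3}),
$$
there is a set $I\subset[-R,R]$ of Lebesgue measure at least $c$ such that
$$
u^{N,0}(0,\bx)\leq U^0(0,x_0,m^N_\bx)-c\qquad\text{for all }x_0\in I\text{ and }x_1,\dots,x_N\in\R.
$$
\end{Theorem}

The proof reduces \eqref{nash} to a system in the two variables $\tau=T-t$ and $y$. With $L=\partial_\tau-\nu\partial_y^2$, this system is
\begin{equation}\label{red}
\left\{\begin{aligned}
L\psi&=h(\psi_y)+q+f,\\
Lq&=h'(\psi_y)(1+q_y),
\end{aligned}\right.\qquad\psi(0,\cdot)=q(0,\cdot)=0,\qquad f(\tau,y)=\delta\tau^\ell g(y),
\end{equation}
where $0<\delta\leq1/4$ and $\ell\in\{0,2\}$. The case $\ell=2$ is only needed for Remark \ref{rem.fixed}.

Let us record its elementary properties. The right-hand sides are smooth and bounded by $C(1+|q|+|\psi_y|+|q_y|)$. So Duhamel's formula and parabolic regularity give a solution on $[0,T]\times\R$ with bounded derivatives of all orders (the bounds depend on $\nu$). The function $\rho=1+q_y$ solves $L\rho=(h'(\psi_y)\rho)_y$ with $\rho(0,\cdot)=1$. Since $T\leq1/2$, the maximum principle gives
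\begin{equation}\label{apriori}
1+q_y\geq0,\qquad|q|\leq2\tau\leq1,\qquad|\psi|\leq2\tau\leq1.
\end{equation}
Finally, $L(\psi^2+q^2)\leq C_\nu(\psi^2+q^2)+f^2$, and $f=0$ for $y\leq0$. By comparison with exponentials, $\psi$ and $q$ are $O(e^{ny})$ as $y\to-\infty$ for every $n$, uniformly in $\tau$. By interpolation the same holds for their derivatives. We use this decay only qualitatively.

\begin{Proposition}\label{prop}
Let $T\in(0,1/2]$. There are $c,R>0$, depending only on $T$ and $g$, such that, if $\nu\leq c$ and $\exp(-c\nu^{-1/3})\leq\delta\leq1/4$, the set $\{y\in[-R,R]:\psi(T,y)\geq c\}$ has measure at least $c$.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $(\psi,q)$ solve \eqref{red} with $\ell=0$ and $\delta=2/N$. Let $\vartheta$ be the bounded solution of $L\vartheta=h'(\psi_y)\vartheta_y-h(q)$ with $\vartheta(0,\cdot)=0$. We claim that
\begin{equation}\label{ansatz}
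u^{N,0}=U^0(t,y,m^N_\bx)-\psi(\tau,y),\qquad u^{N,i}=x_i\big(y+q(\tau,y)\big)+\vartheta(\tau,y)
\end{equation}
solves \eqref{nash}. For these functions $D_pH_0=-h'(\psi_y)$ and, because $|q|\leq1$, $D_pH_j=h'(q)=q$ for $j\geq1$. The equation of player $i\geq1$ becomes
$$
x_i\big[Lq-h'(\psi_y)(1+q_y)\big]+\big[L\vartheta-h'(\psi_y)\vartheta_y+h(q)\big]=0,
$$
which holds. The function $S=S(m^N_\bx)$ satisfies
\begin{equation}\label{eq.S}
\sum_{j\geq1}D_jS=0,\qquad\sum_{j\geq1}\Delta_jS=-2S+\frac2N.
\end{equation}
So the equation of the major player becomes $-L\psi+h(\psi_y)+q+2g/N=0$, which holds too.

Consider another classical solution with polynomial growth. Its difference $w$ with \eqref{ansatz} satisfies \eqref{eq.w}, with $v$ given by \eqref{ansatz} and $r^i=0$. The gradient of \eqref{ansatz} grows at most linearly, so $\cL|w|^2\leq C_{N,\nu}\jb{\bx}^2|w|^2$. For large $B$, the function $\exp\big((1+B(t_1-t))\jb{\bx}^2\big)$ is a strict supersolution of this inequality for $0\leq t_1-t\leq1/B$. The comparison argument which ends the proof of Theorem \ref{thm.upper}, repeated on successive slabs, gives $w=0$.

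The remaining assertion follows from \eqref{ansatz} and Proposition \ref{prop}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Define
$$
\en=h(\psi_y)+f\geq0,\qquad\cE(\bar\tau,a)=\int_0^{\bar\tau}\!\!\int_{-\infty}^ae^{-y}\,\en(\tau,y)\,dy\,d\tau.
$$
We say that $P(\ep,\bar\tau)$ holds if $|\psi|\leq\ep^2$ and $|q|\leq\ep^2$ on $[0,\bar\tau]\times(-\infty,\ep]$. We rely on three lemmas, proved below, whose constants do not depend on $\nu$ or $\delta$. The first is the growth inequality. It requires no smallness.

\begin{Lemma}\label{lem.growth}
For all $\lambda\geq3$ and $\bar\tau\leq T$,
$$
\int_0^{\bar\tau}\!\!\int_\R\sinh\big(\lambda(\bar\tau-\tau)\big)e^{-\lambda^2y}\,\en(\tau,y)\,dy\,d\tau\leq12\int_\R e^{-\lambda^2y}\psi(\bar\tau,y)\,dy.
$$
\end{Lemma}

The second says that a small solution spreads slowly to the left.

\begin{Lemma}\label{lem.speed}
If $\nu^{1/3}\leq\ep\leq1$ and $P(\ep,\bar\tau)$ holds, then
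$$
|\psi(\tau,y)|\leq\frac\nu2\exp\Big(\frac{2\ep}\nu(y+8\ep\tau)\Big)\qquad\text{for }\tau\leq\bar\tau,\ y\leq-8\ep\tau.
$$
\end{Lemma}

The third controls the solution pointwise by $\cE$.

\begin{Lemma}\label{lem.amp}
There is an absolute constant $c_0>0$ with the following property. If $M\in(0,1]$, $y_1\leq1$ and $\max\{|\psi|,|q|\}(\tau_1,y_1)\geq M$, then $\cE(\tau_1,y_1+M)\geq c_0M^{14}$.
\end{Lemma}

\noindent{\it Step 1: smallness improves itself.} Assume $P(\ep,\bar\tau)$ with $\nu^{1/3}\leq\ep$, and let $3\leq\lambda\leq1/\ep$. Then $2\ep/\nu\geq2\lambda^2$. We use Lemma \ref{lem.speed} for $y\leq-8\ep\bar\tau$ and $|\psi|\leq1$ elsewhere, to get $\int e^{-\lambda^2y}\psi(\bar\tau,y)\,dy\leq\frac32\lambda^{-2}e^{8\lambda^2\ep\bar\tau}$. As $\bar\tau\leq1/2$, Lemma \ref{lem.growth} gives
\begin{equation}\label{key}
\int_0^{\bar\tau}\!\!\int_\R\sinh\big(\lambda(\bar\tau-\tau)\big)e^{-\lambda^2y}\,\en\,dy\,d\tau\leq2e^{4\lambda^2\ep}.
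\end{equation}
Suppose that $\ep\leq1/9$ and $\bar\tau>\ep^{1/4}$, and choose $\lambda=\ep^{-1/2}$. For $y\leq\ep$ we have $e^{-y}\leq e^{1-\lambda^2y}$. Hence
$$
\cE(\bar\tau-\ep^{1/4},\ep)\leq\frac{2e^5}{\sinh(\ep^{-1/4})}.
$$
The right-hand side is smaller than $c_0(\ep^2/4)^{14}$ when $\ep\leq\ep_0$, for an absolute constant $\ep_0\leq1/9$. Lemma \ref{lem.amp} with $M=\ep^2/4$ then shows that
\begin{equation}\label{improve}
P(\ep,\bar\tau)\ \Longrightarrow\ P(\ep/2,\bar\tau-\ep^{1/4})\qquad\text{whenever }\nu^{1/3}\leq\ep\leq\ep_0\text{ and }\bar\tau>\ep^{1/4}.
\end{equation}

\noindent{\it Step 2: the solution is not small.} Fix $\ep_1\leq\ep_0$ such that $\sum_{n\geq0}(2^{-n}\ep_1)^{1/4}\leq T/4$. It depends only on $T$. We claim that $P(\ep_1,T/2)$ is false if the constant $c$ of the statement is small enough.

Suppose that it is true and that $\nu\leq\ep_1^3$. Iterating \eqref{improve}, we obtain $P(\ep,T/4)$ for some $\ep\in[\nu^{1/3},2\nu^{1/3})$. We apply \eqref{key} with $\bar\tau=T/4$ and $\lambda=T/(64\ep)$, which is large when $\nu$ is small. On the left we use $\en\geq f$ and keep only $\tau\in[T/16,T/8]$ and $y\in[\lambda^{-4/3},2\lambda^{-4/3}]$. For these $y$ we have $y^{-1/2}+\lambda^2y\leq3\lambda^{2/3}$. Therefore, with $c'>0$ depending on $T$ and $g$,
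$$
c'\delta\,\lambda^{-4/3}e^{-3\lambda^{2/3}}\sinh(\lambda T/8)\leq2e^{\lambda T/16}.
$$
For small $\nu$ this forces $\delta\leq e^{-\lambda T/32}<\exp(-T^2\nu^{-1/3}/4096)$. This contradicts the assumption on $\delta$ if $c\leq T^2/4096$.

\smallskip
\noindent{\it Step 3: conclusion.} By Step 2 and Lemma \ref{lem.amp} with $M=\ep_1^2$, we have $\cE(T/2,2)\geq c_0\ep_1^{28}$. Lemma \ref{lem.growth} with $\lambda=3$ and $\bar\tau=T$ then gives
$$
\int_\R e^{-9y}\psi(T,y)\,dy\geq c_1,
$$
where $c_1>0$ depends only on $T$. By \eqref{apriori}, $P(1,T)$ holds. So Lemma \ref{lem.speed} gives $|\psi(T,y)|\leq\nu e^{10(y+4)}$ for $y\leq-4$ and $\nu\leq1/5$. Recall also that $|\psi|\leq1$. Thus the region $|y|>R$ contributes at most $c_1/2$ to the integral, if $\nu$ is small and $R$ is large in terms of $c_1$. On $[-R,R]$ the weight and $\psi$ are bounded, and the proposition follows after decreasing $c$.
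\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.growth}]
Write $p=\psi_y$, so that $Lp=h'(p)p_y+q_y+f_y$. Define $\eta$ and $F$ by
$$
\eta'=\min\Big\{h',\frac1{2\lambda}\Big\},\qquad F'=\eta'h',\qquad\eta(0)=F(0)=0.
$$
The function $\eta$ is nonnegative, convex and $C^{1,1}$. So $L\eta(p)\leq\eta'(p)Lp$ in the sense of distributions, and
$$
L\big(q-\eta(p)\big)\geq\big(h'(p)-\eta'(p)\big)(1+q_y)+\eta'(p)-F(p)_y-\eta'(p)f_y.
$$
The first term on the right is nonnegative by \eqref{apriori}, and we drop it. Set
$$
J_0(\tau)=\int e^{-\lambda^2y}\psi\,dy,\qquad J_1(\tau)=\int e^{-\lambda^2y}\big(q-\eta(p)\big)\,dy,\qquad Q(\tau)=\int e^{-\lambda^2y}\,\en\,dy.
$$
We integrate by parts, which the decay at $-\infty$ allows, and use $\int e^{-\lambda^2y}p\,dy=\lambda^2J_0$. This gives
\begin{align}
J_0'-\nu\lambda^4J_0&=J_1+\int e^{-\lambda^2y}\big(h(p)+\eta(p)+f\big)\,dy,\label{J0}\\
J_1'-\nu\lambda^4J_1&\geq\lambda^2J_0+\int e^{-\lambda^2y}\big(\eta'(p)-p-\lambda^2F(p)-\eta'(p)f_y\big)\,dy.\notag
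\end{align}
Hence $J=\lambda J_0+J_1$ satisfies
$$
J'-(\lambda+\nu\lambda^4)J\geq\int e^{-\lambda^2y}\big(\Sigma(p)+\lambda f-\eta'(p)f_y\big)\,dy,
$$
where $\Sigma(p)=\lambda h(p)+\lambda\eta(p)+\eta'(p)-p-\lambda^2F(p)$.

We claim that $\Sigma\geq\lambda h/6$. First, $\lambda^2F\leq\lambda h/2$, because $F\leq0$ for $p\leq0$ and $F\leq h/(2\lambda)$ for $p\geq0$. If $p\leq1/(2\lambda)$, then $\eta=h$ and $\eta'\geq p$, so the claim holds. If $p\geq1/(2\lambda)$, then $\lambda\eta=p/2-1/(8\lambda)$ and $\eta'=1/(2\lambda)$, so
$$
\Sigma(p)-\frac{\lambda h(p)}6\geq\frac{\lambda h(p)}3-\frac p2+\frac3{8\lambda}.
$$
For $p\leq1$ the right-hand side equals $(\lambda p-3/2)^2/(6\lambda)$. For $p\geq1$ it is positive, since $\lambda\geq3$ and $h\geq p/2$. This proves the claim.

By \eqref{hg}, $|\eta'(p)f_y|\leq2(\delta hf)^{1/2}\leq h/4+f$. We conclude that $J'\geq(\lambda+\nu\lambda^4)J+\lambda Q/12$. Since $J(0)=0$,
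$$
J(s)\geq\frac\lambda{12}\int_0^se^{\lambda(s-\tau)}Q(\tau)\,d\tau\geq0.
$$
By \eqref{J0}, $J_0'\geq(\nu\lambda^4-\lambda)J_0+J$. Therefore
$$
J_0(\bar\tau)\geq\int_0^{\bar\tau}e^{-\lambda(\bar\tau-s)}J(s)\,ds\geq\frac1{12}\int_0^{\bar\tau}\sinh\big(\lambda(\bar\tau-\tau)\big)Q(\tau)\,d\tau,
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.speed}]
Let $\zeta=2\ep\nu^{-1}(y+8\ep\tau)$. Let $\tau_1\in[0,\bar\tau]$ be the largest time such that $|q|\leq2\ep^2e^\zeta$ on $\Omega=\{\tau\leq\tau_1,\ \zeta\leq0\}$. The function $f$ vanishes for $y\leq0$ and is at most $\ep^2$ for $y\leq\ep$. So
$$
|q|+f\leq2\ep^2\min\{1,e^\zeta\}\qquad\text{on }[0,\tau_1]\times(-\infty,\ep].
$$
The function $\bar\psi=2\nu\log(1+e^\zeta/4)$ satisfies
$$
L\bar\psi-\frac12\bar\psi_y^2=\frac{24\ep^2e^\zeta}{4+e^\zeta}\geq2\ep^2\min\{1,e^\zeta\}.
$$
At $y=\ep$ we have $\bar\psi\geq4\ep^2-2\nu\log4\geq\ep^2\geq|\psi|$. Since $0\leq h(p)\leq p^2/2$, the functions $\pm\bar\psi$ are a supersolution and a subsolution of the first equation of \eqref{red}. Hence
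\begin{equation}\label{psibar}
|\psi|\leq\bar\psi\leq\frac\nu2e^\zeta\qquad\text{on }[0,\tau_1]\times(-\infty,\ep].
\end{equation}
It remains to show that $\tau_1=\bar\tau$.

Write $p=\psi_y$ and $\cD=L-h'(p)\partial_y$. In $\Omega$ we have $\cD q=h'(p)$, $\cD\psi=q+h(p)-ph'(p)$ and $|\psi|\leq\nu/2$. Let $X=q^2+\kappa\psi^2$ with $\kappa=4\ep^4/\nu^2$. By \eqref{hg} and $\nu\leq\ep^3$,
\begin{align*}
\cD X&\leq2|q||p|+2\kappa|\psi||q|+\kappa|\psi|p^2-2\kappa\nu p^2\\
&\leq\Big(\frac1{\kappa\nu}+\sqrt\kappa\Big)X-\frac{\kappa\nu}2p^2\leq\frac{3\ep^2}\nu X-\frac{2\ep^4}\nu p^2.
\end{align*}
The function $\bar X=2\ep^4e^{2\zeta}$ is at most $2\ep^4$ in $\Omega$, so there
$$
\cD\bar X\geq\frac{16\ep^2-4\ep|p|}\nu\bar X\geq\frac{12\ep^2-p^2}\nu\bar X\geq\frac{3\ep^2}\nu\bar X-\frac{2\ep^4}\nu p^2.
$$
Moreover $X=0$ at $\tau=0$, and $X\leq2\ep^4=\bar X$ on $\{\zeta=0\}$ by $P(\ep,\bar\tau)$ and \eqref{psibar}. The maximum principle gives $X\leq\bar X$. Thus $|q|\leq\sqrt2\,\ep^2e^\zeta$ in $\Omega$, which is strictly better than the bound defining $\tau_1$. Since $q$ decays faster than any exponential, $\sup_{\zeta\leq0}|q|e^{-\zeta}$ is continuous in $\tau$. Hence $\tau_1=\bar\tau$.
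\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.amp}]
Constants in this proof are absolute. Write $\cE=\cE(\tau_1,y_1+M)$. We may assume that $\cE\leq1$. By \eqref{hg}, $|\psi_y|\leq\sqrt{2\en}+2\en$. As $\psi$ vanishes at $-\infty$ and $y_1+M\leq2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.n}
n:=\int_0^{\tau_1}\sup_{y\leq y_1+M}|\psi(\tau,y)|\,d\tau\leq C\sqrt\cE.
\end{equation}

Choose $\phi\in\{\psi,q\}$ and $\sigma\in\{-1,1\}$ such that $\sigma\phi(\tau_1,y_1)\geq M$. We first show that this value persists for a short time. We have $|L\phi-\alpha\phi_y|\leq2$ and $|\alpha|\leq2$, where $\alpha=h(\psi_y)/\psi_y$ if $\phi=\psi$, and $\alpha=h'(\psi_y)$ if $\phi=q$. Let
$$
dY_s=\alpha(\tau_1-s,Y_s)\,ds+\sqrt{2\nu}\,dB_s,\qquad Y_0=y_1.
$$
For $s\leq\tau_1$ we have $\E|Y_s-y_1|^2\leq8s$ and, by It\^o's formula, $\E[\sigma\phi(\tau_1-s,Y_s)]\geq M-2s$. Let $s_0=M^3/5000$. Since $|\phi|\leq1$, Chebyshev's inequality gives
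\begin{equation}\label{persist}
\max_{|y-y_1|\leq M/8}\sigma\phi(\tau_1-s,y)\geq M-2s-\frac{1024\,s}{M^2}\geq\frac{3M}4\qquad\text{for }s\leq\min\{s_0,\tau_1\}.
\end{equation}
In particular $\tau_1>s_0$, because $\phi(0,\cdot)=0$.

If $\phi=\psi$, then $n\geq3Ms_0/4$, and \eqref{eq.n} concludes the proof. Let $\phi=q$. Since $y\mapsto y+q$ is nondecreasing, \eqref{persist} implies
$$
\sigma q\geq3M/8\qquad\text{on the rectangle }\ [\tau_1-s_0,\tau_1]\times\{y:\ M/8\leq\sigma(y-y_1)\leq M/4\}.
$$
Take a smooth function $0\leq\theta\leq1$, supported in this rectangle, with $\iint\theta\geq Ms_0/C$ and $|\theta_\tau|+|\theta_{yy}|\leq C/s_0$. Testing the identity $q=L\psi-\en$ against $\theta$, we obtain
$$
\frac{M^2s_0}C\leq\Big|\iint q\,\theta\Big|\leq\frac{CM}{s_0}\,n+C\cE\leq\frac{CM}{s_0}\sqrt\cE.
$$
So $\sqrt\cE\geq M^7/C$.
\end{proof}

\begin{Remark}
The strategies of the minor players do not converge uniformly either. By \eqref{ansatz}, their equilibrium feedback is $-q(T-t,x_0)$, while the mean field feedback is $0$. The maximum principle gives $\psi\leq T(\sup q+\delta)$. So $\sup q\geq c$ in the range of Theorem \ref{thm.lower}, as soon as $N\geq2/c$.
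\end{Remark}

\begin{Remark}\label{rem.fixed}
The term $\nu g''S$ in \eqref{game} is not the cause of the failure. Take $d_0=2$ and $x_0=(y,y')$, keep $H$ and $G$, and let
$$
H^0=h(p_1)+\big(1+g(y)\big)\,h\big(p_2-S(m)\big)-2y'S(m),\qquad G^0=\bar m+y'S(m).
$$
These data do not depend on $\nu$, and $(U^0,U)=(G^0,G)$ solves \eqref{master} for every $\nu$. Let $(\psi,q)$ solve \eqref{red} with $\ell=2$ and $\delta=2/N^2$. Define $u^{N,i}$ for $i\geq1$ by \eqref{ansatz}, and set
$$
u^{N,0}=G^0(x_0,m^N_\bx)+\frac{2\tau y'}N-\frac{2\tau^3}{3N^2}-\psi(\tau,y).
$$
The equations of the minor players are unchanged. By \eqref{eq.S}, the equation of the major player becomes $-L\psi+h(\psi_y)+q+2\tau^2g/N^2=0$, which holds. Uniqueness follows as before. So Proposition \ref{prop} gives the conclusion of Theorem \ref{thm.lower} at the points $x_0=(y,0)$, with $c/2$ in place of $c$. Because of the linear growth in $y'$, this game is not covered by Theorem \ref{thm.upper}.
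\end{Remark}

\begin{thebibliography}{99}

\bibitem{AS} N.~I. Al-Najjar and R. Smorodinsky, Pivotal players and the characterization of influence, {\it J. Econom. Theory} 92 (2000).

\bibitem{BS} A. Bressan and W. Shen, Semi-cooperative strategies for differential games, {\it Internat. J. Game Theory} 32 (2004).

\bibitem{CCP} P. Cardaliaguet, M. Cirant and A. Porretta, Remarks on Nash equilibria in mean field game models with a major player, arXiv:1811.02811.

\bibitem{CCP2} P. Cardaliaguet, M. Cirant and A. Porretta, Splitting methods and short time existence for the master equations in mean field games, arXiv:2001.10406.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, {\it The master equation and the convergence problem in mean field games}, Annals of Mathematics Studies 201, Princeton University Press, 2019.

\bibitem{CW} R. Carmona and P. Wang, An alternative approach to mean field game with major and minor players, and applications to herders impacts, arXiv:1610.05404.

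\bibitem{CZ} R. Carmona and X. Zhu, A probabilistic approach to mean field games with major and minor players, arXiv:1409.7141.

\bibitem{CJR} M. Cirant, J. Jackson and D.~F. Redaelli, A non-asymptotic approach to monotone stochastic differential games with many players, arXiv:2505.01526.

\bibitem{DM} F. Delarue and C. Mou, Major-minor mean field games: common noise helps, arXiv:2501.02627.

\bibitem{FLP} D. Fudenberg, D.~K. Levine and W. Pesendorfer, When are nonanonymous players negligible?, {\it J. Econom. Theory} 79 (1998), 46--71.

\bibitem{GD} D. G\'erard-Varet and E. Dormy, On the ill-posedness of the Prandtl equation, {\it J. Amer. Math. Soc.} 23 (2010).

\bibitem{H10} M. Huang, Large-population LQG games involving a major player: the Nash certainty equivalence principle, {\it SIAM J. Control Optim.} 48 (2010).

\bibitem{H20} M. Huang, Linear-quadratic mean field games with a major player: Nash certainty equivalence versus master equations, arXiv:2009.13050.

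\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean-field games with a major player, {\it C. R. Math. Acad. Sci. Paris} 356 (2018).

\bibitem{MH} Y. Ma and M. Huang, Linear quadratic mean field games with a major player: the multi-scale approach, arXiv:1903.08780.

\bibitem{Me} C. Meynard, Lipschitz solutions to mean field games with a major player and applications, arXiv:2603.15204.

\bibitem{MZZ} C. Mou, J. Zhang and J. Zhou, Local well-posedness of general mean field game master equations, arXiv:2606.29132.

\bibitem{Si} T.~C. Sideris, Formation of singularities in three-dimensional compressible fluids, {\it Comm. Math. Phys.} 101 (1985).

\bibitem{YZ} B.~T. Yordanov and Q.~S. Zhang, Finite time blow up for critical wave equations in high dimensions, {\it J. Funct. Anal.} 231 (2006).

\end{thebibliography}

\end{document}
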